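\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathcal P}
\newcommand{\range}{\operatorname{range}}
\newcommand{\spann}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm i}

\title{The Best Hermitian Preconditioner for Weighted and Deflated GMRES:\\
Two Iterations for Real Positive Definite Matrices,\\
a Sharp Superexponential Rate for Complex Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The limits of Hermitian positive definite preconditioning are determined for GMRES, in exact arithmetic, when the coefficient matrix has a positive definite Hermitian part. The preconditioner defines the inner product, and deflation is orthogonal in that inner product. Every real matrix of this class has a preconditioner for which GMRES terminates in two iterations. For complex matrices of order $n$, termination in $k$ iterations with $m$ deflation vectors can always be arranged if and only if $n<(m+1)2^k$. Independently of $n$, a relative residual of $2^{-k^2/2+O(k)}$ can be reached at iteration $k$ without deflation. This rate is optimal in the worst case, and no fixed number of deflation vectors improves it. The preconditioners are built from all the eigenvectors of the pencil formed by the skew-Hermitian and Hermitian parts, so these results concern attainable convergence and not cost. For real matrices, a variant needs only the eigenvectors deflated by Spillane and Szyld, and satisfies their residual bound from the second iteration on, without deflation.
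\end{abstract}

\tableofcontents

\section{Introduction}

This paper is about the solution by GMRES \cite{SaadSchultz} of a linear system
\[
Ax=\mathbf b,\qquad A=M+N\in\C^{n\times n},\qquad M=\frac{A+A^*}{2},\quad N=\frac{A-A^*}{2}.
\]
Throughout, $M$ is Hermitian positive definite (hpd), and $A$ is then called positive definite (pd).

Spillane \cite{Spillane} and Spillane and Szyld \cite{SS1} analyze GMRES with an hpd preconditioner $H$, in the inner product that $H$ induces. In \cite{SS1} the preconditioner takes care of $M$ and deflation takes care of $N$. If the eigenvectors of $Nz=\lambda Mz$ with $|\lambda|>\tau$ are deflated, they prove that
\begin{equation}\label{eq:SS}
\frac{\|r_k\|_H}{\|r_0\|_H}\le\left(1-\frac{1}{\kappa(HM)(1+\tau^2)}\right)^{k/2},
\end{equation}
where $\kappa(HM)$ is the ratio of the extreme eigenvalues of $HM$. Without deflation, $\tau$ is replaced by the spectral radius $\rho$ of $M^{-1}N$.

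There is a good reason for this division of labor. An hpd preconditioner acts on $A$ by congruence. It cannot change the eigenvalues $\lambda$, so it cannot narrow the sector that contains the field of values. The bound \eqref{eq:SS} is accordingly smallest for $H=M^{-1}$. We ask whether the division is forced. \emph{How fast does GMRES converge with the best hpd preconditioner, and what does deflation add once that preconditioner is used?}

The bounds we know of that hold for all pd matrices with a given $\rho$, in every dimension, are geometric in $k$. This is true of \eqref{eq:SS}, of its improvement by polynomial approximation on rectangles \cite{SS2}, and of the classical bound for $H=M^{-1}$ \cite{ConcusGolub,Widlund}. It is also true of the bound obtained by choosing $H$ so that the preconditioned matrix is unitary; see \eqref{eq:D}. Superlinear bounds for $H=M^{-1}$ rely on the decay of the eigenvalues $\lambda$; see \cite{Widlund} and, recently, \cite{FKLR}.

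The possible eigenvalues of $AH$ are described by a majorization relation that goes back to Horn and Steinberg \cite{HornSteinberg}; see also \cite{BallantineJohnson,FurtadoJohnson,WCKQ}. That relation does not control the Jordan structure or the norms of polynomials in $AH$, and these are what matter for GMRES. Preconditioners with a minimal polynomial of low degree are well known for symmetric indefinite matrices \cite{GMPS} and for saddle point matrices \cite{MGW}. Our question is in the spirit of those two papers.

The answer depends on whether $A$ is real.
\begin{itemize}
\item For real $A$, two iterations suffice. If $\kappa(HM)$ must stay below a fixed $\kappa>1$, the worst-case number of iterations to termination is of exact order $\log\rho$ as $\rho\to\infty$ (Theorem~\ref{th:real}). Moreover, for $k\ge2$, \eqref{eq:SS} can be obtained without deflation by a low-rank change of a given real preconditioner (Theorem~\ref{th:lowrank}).
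\item For complex $A$, termination in $k$ iterations with $m$ orthogonally deflated vectors can be guaranteed exactly when $n<(m+1)2^k$ (Theorem~\ref{th:term}). Without deflation, the worst case is therefore $\lfloor\log_2n\rfloor+1$ iterations.
\item Over all complex pd matrices of all orders with $\rho\le\tan\alpha$, the smallest relative residual that can be guaranteed at iteration $k$ lies between
\[
(c\alpha)^k\,2^{-k^2/2}\qquad\text{and}\qquad(4\alpha)^k\,2^{-k(k-1)/2},
\]
where $c>0$ is an absolute constant. This is our main result (Theorem~\ref{th:rate}).
\end{itemize}

Exact arithmetic is assumed. Except in Theorem~\ref{th:lowrank} and Remark~\ref{rem:stokes}, our preconditioners use the full eigendecomposition of the pencil $(N,M)$, and we do not propose them as inexpensive solvers.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_H^2=x^*Hx$, and $\PP_k$ for the set of polynomials $p$ of degree at most $k$ with $p(0)=1$. For a square matrix $G$, we set $\re G=(G+G^*)/2$ and $\im G=(G-G^*)/(2\ii)$. Arguments are taken in $(-\pi,\pi]$. Two matrices $G$ and $X^*GX$, with $X$ nonsingular, are called congruent.

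The pencil $(N,M)$ has an $M$-orthonormal basis of eigenvectors $z_j$, with purely imaginary eigenvalues $\lambda_j$; see \cite{SS1}. Write $\lambda_j=\ii\tan\varphi_j$ with $|\varphi_j|<\pi/2$. The $\varphi_j$ are known as the \emph{phases} of $A$ \cite{WCKQ}. The basis $(\cos\varphi_j)^{1/2}z_j$ shows that $A$ is congruent to
\begin{equation}\label{eq:D}
D=\diag(e^{\ii\varphi_1},\dots,e^{\ii\varphi_n}).
\end{equation}
The deflation space of \cite{SS1} is $\mathcal Z_\tau=\spann\{z_j:|\lambda_j|>\tau\}$.

\subsection{Preconditioning and deflation as a congruence}

Let $H$ be hpd, and let $Z\in\C^{n\times m}$ have full rank, with $0\le m<n$. As in the main case of \cite{SS1}, we always take
\[
Y=HAZ,\qquad P_D=I-AZ(Y^*AZ)^{-1}Y^*.
\]
Thus $P_D$ is the $H$-orthogonal projection onto $\ker(Y^*)$, and $P_D=I$ if $m=0$. Weighted, preconditioned and deflated GMRES starts from $r_0=P_D(\mathbf b-Ax_0)$, and its residuals satisfy $\|r_k\|_H=\min_{p\in\PP_k}\|p(P_DAH)r_0\|_H$.

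\begin{definition}
The worst-case relative residual at iteration $k$ is
\[
E_k(A,H,Z)=\sup_{r\in\range(P_D)\setminus\{0\}}\ \min_{p\in\PP_k}\frac{\|p(P_DAH)r\|_H}{\|r\|_H}.
\]
If there is no deflation, we write $E_k(A,H)$.
\end{definition}

\begin{lemma}\label{lem:cong}
For every pair $(H,Z)$, there is a full rank $X\in\C^{n\times(n-m)}$ such that
\[
B=X^*AX
\]
is the matrix of $P_DAH$ in an $H$-orthonormal basis of $\range(P_D)$. Conversely, every full rank $X$ arises in this way: complete it to a nonsingular $F=[X,X']$, and take $H=FF^*$ and $\range(Z)=\ker(X^*A)$.
\end{lemma}

\begin{proof}
Let the columns of $U$ be an $H$-orthonormal basis of $\range(P_D)$. Since $HP_D=P_D^*H$, the matrix in question is $U^*HP_DAHU=(HU)^*A(HU)$. So $X=HU$ has the required property. For the converse, set $U=H^{-1}X$. From $F^*H^{-1}F=I$ we get $U^*HU=I$, and $Y^*U=(X^*AZ)^*=0$. Hence $U$ is such a basis.
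\end{proof}

It follows that $E_k(A,H,Z)=\sup_{r\ne0}\min_{p\in\PP_k}\|p(B)r\|/\|r\|$. The matrix $B$ is pd, hence nonsingular. Therefore $E_k=0$ if and only if the minimal polynomial of $B$ has degree at most $k$.

\section{The case of real $A$}

Let $A$ be real. By the real normal form of the skew-symmetric matrix $M^{-1/2}NM^{-1/2}$, there is a real matrix $V=[u_1,v_1,u_2,v_2,\dots]$ with
\begin{equation}\label{eq:realform}
V^\top MV=I,\qquad
V^\top AV=\bigoplus_j\begin{pmatrix}1&\mu_j\\-\mu_j&1\end{pmatrix}\oplus I,\qquad 0<\mu_j\le\rho .
\end{equation}
The vectors $u_j,v_j$ span the same space as a conjugate pair of eigenvectors of the pencil, with eigenvalues $\pm\ii\mu_j$. The choice $H=M^{-1}=VV^\top$ gives $u_j$ and $v_j$ equal weights. Unequal weights can do much better.

\begin{theorem}\label{th:real}
Let $\rho>0$, $\kappa>1$ and $\omega=(\kappa+1)^2/(4\kappa)$. Consider real pd matrices $A$ for which $M^{-1}N$ has spectral radius $\rho$.
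\begin{enumerate}
\item Each such $A$ has a real hpd preconditioner with $(AH-I)^2=0$ and $\kappa(HM)=(\rho+\sqrt{1+\rho^2})^2$. In particular, $E_2(A,H)=0$.
\item Each such $A$ has a real hpd preconditioner with $\kappa(HM)\le\kappa$ and
\[
E_k(A,H)=0\quad\text{for}\quad k=2\left\lceil\frac{\log(1+\rho^2)}{\log\omega}\right\rceil .
\]
\item For some such $A$, and every hpd $H$ with $\kappa(HM)\le\kappa$,
\[
E_k(A,H)=0\quad\text{requires}\quad k\ge2\left\lceil\frac{\log(1+\rho)}{\log\kappa}\right\rceil-1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For numbers $s_j\in[0,1)$, let $\Delta=\bigoplus_j\diag(1+s_j,1-s_j)\oplus I$ and
\[
H=V\Delta V^\top=M^{-1}+\sum_js_j\,(u_ju_j^\top-v_jv_j^\top).
\]
Then $HM$ is similar to $\Delta$, and $AH$ is similar to $\Delta V^\top AV$. The $j$-th block of the latter has characteristic polynomial
\[
z^2-2z+(1-s_j^2)(1+\mu_j^2).
\]
\begin{enumerate}
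\item For $s_j=\mu_j/\sqrt{1+\mu_j^2}$, each of these polynomials is $(z-1)^2$. The value of $\kappa(HM)$ is $\max_j(1+s_j)/(1-s_j)$.

\item Let $\ell=\lceil\log(1+\rho^2)/\log\omega\rceil$. For each $j$, pick $l\in\{0,\dots,\ell-1\}$ with $\omega^l<1+\mu_j^2\le\omega^{l+1}$, and define $s_j$ by $(1-s_j^2)(1+\mu_j^2)=\omega^l$. Then $1-s_j^2\ge1/\omega$, that is, $s_j\le(\kappa-1)/(\kappa+1)$. So $\kappa(HM)\le\kappa$, and $\prod_{l=0}^{\ell-1}(z^2-2z+\omega^l)$ annihilates $AH$.

\item Let $\ell=\lceil\log(1+\rho)/\log\kappa\rceil-1$. We may assume that $\ell\ge1$. Set $\mu_j=(1+\rho)^{j/\ell}-1$ for $0\le j\le\ell$. Since $(1+\rho)^{1/\ell}>\kappa$, we have $\mu_{j+1}-\kappa\mu_j>\kappa-1$. Let $A$ be the block diagonal matrix in \eqref{eq:realform}, of order $2\ell+1$, with parameters $\mu_1,\dots,\mu_\ell$. Then $M=I$, and $H$ can be scaled to have its spectrum in $[1,\kappa]$.

By Ostrowski's theorem \cite[Theorem 4.5.9]{HornJohnson}, congruence by $H^{1/2}$ multiplies each ordered eigenvalue of a Hermitian matrix by a factor in $[1,\kappa]$. So the skew-Hermitian matrix $K=H^{1/2}NH^{1/2}$ has the eigenvalue $0$ and one eigenvalue in each segment $\pm\ii[\mu_j,\kappa\mu_j]$, $j\ge1$. These eigenvalues are more than $\kappa-1$ apart. The matrix $H^{1/2}AH^{1/2}$ differs from the normal matrix $K+\frac{\kappa+1}{2}I$ by at most $\frac{\kappa-1}{2}$ in norm. By the Bauer--Fike theorem and continuity, it has one eigenvalue in each of $2\ell+1$ disjoint disks.\qedhere
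\end{enumerate}
\end{proof}

\subsection{A low-rank substitute for deflation}

The same weights can be applied on $\mathcal Z_\tau$ alone. This needs only the data used in \cite{SS1}, together with the largest eigenvalue of the preconditioned Hermitian part.

\begin{theorem}\label{th:lowrank}
Let $A$ be real and pd, let $H_0$ be real and hpd, and let $\tau>0$. Let the columns of $V_1$ be the vectors $u_j,v_j$ with $\mu_j>\tau$. Set
\[
\Pi=I-V_1V_1^\top M,\qquad \zeta=(1+\tau^2)\lambda_{\max}(H_0M),\qquad
\Delta=\bigoplus_{\mu_j>\tau}\diag(1+s_j,1-s_j),
\]
where $s_j=\mu_j/\sqrt{1+\mu_j^2}$. Then $H=\Pi H_0\Pi^\top+\zeta V_1\Delta V_1^\top$ is hpd, and
\[
E_k(A,H)\le\left(1-\frac{1}{\kappa(H_0M)(1+\tau^2)}\right)^{k/2}\qquad\text{for all }k\ge2 .
\]
\end{theorem}

\begin{proof}
Order the columns so that $V=[V_1,V_2]$. Then $\Pi=V_2V_2^\top M$ and $\Pi H_0\Pi^\top=V_2GV_2^\top$, where $G=V_2^\top MH_0MV_2$. The matrix $G$ is a compression of $M^{1/2}H_0M^{1/2}$, so its eigenvalues lie between the extreme eigenvalues of $H_0M$. We have $H=XX^\top$ for the nonsingular matrix $X=[V_1(\zeta\Delta)^{1/2},V_2G^{1/2}]$, and $X^\top AX=B_1\oplus B_2$.

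As in Theorem~\ref{th:real}, $(I-B_1/\zeta)^2=0$. Also $B_2=G^{1/2}(I+S)G^{1/2}$ with $S$ skew-symmetric and $\|S\|\le\tau$. Hence $\|B_2y\|^2\le\zeta\,y^*Gy$, and
\[
\|(I-B_2/\zeta)y\|^2\le\|y\|^2-\frac{y^*Gy}{\zeta}\le\left(1-\frac{\lambda_{\min}(H_0M)}{\zeta}\right)\|y\|^2 .
\]
The polynomial $(1-z/\zeta)^k$ gives the result.
\end{proof}

\begin{remark}\label{rem:stokes}
For matrices with the structure of the Stokes example in \cite{SS1}, no eigenvectors are needed. Let $M_1$ and $M_2$ be hpd, and let
\[
A=\begin{pmatrix}M_1&-K^*\\K&M_2\end{pmatrix},\qquad
H^{-1}=\begin{pmatrix}M_1&K^*\\K&M_2+2KM_1^{-1}K^*\end{pmatrix}.
\]
Then $H$ is hpd, and $HA-I=\left(\begin{smallmatrix}0&-2M_1^{-1}K^*\\0&0\end{smallmatrix}\right)$ has square zero. This $H$ is a block form of the preconditioner of \cite{GMPS} for the Hermitian indefinite version of the system.
\end{remark}

\section{The case of complex $A$: finite termination}

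The phases of a real matrix come in pairs $\pm\varphi$, and Theorem~\ref{th:real} cancels each pair. The phases of a complex matrix have no such symmetry, and the answer changes.

\begin{theorem}\label{th:term}
Let $n>m\ge0$ and $k\ge1$. The following are equivalent.
\begin{enumerate}
\item For every pd $A\in\C^{n\times n}$, there are an hpd $H$ and a full rank $Z\in\C^{n\times m}$ such that $E_k(A,H,Z)=0$.
\item $n<(m+1)2^k$.
\end{enumerate}
\end{theorem}

In other words, $\lfloor n/2^k\rfloor$ deflation vectors are needed in the worst case, so each further iteration halves the deflation space. The proof rests on two lemmas, both of which are used again in Section~\ref{sec:rate}.

The first lemma pairs the phases above a chosen angle with the phases below it. Eigenvalues are paired in this way in the study of higher-rank numerical ranges \cite{CKZ}. Here we also need to know what the pairing leaves behind.

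\begin{lemma}\label{lem:pair}
Let $D=\diag(e^{\ii\varphi_j})$ have order $n$, with real $\varphi_j$ such that $\max\varphi_j-\min\varphi_j<\pi$. Let $\theta\in[\min\varphi_j,\max\varphi_j]$. List the positive numbers among the $\varphi_j-\theta$ as $a_1\ge\dots\ge a_{n_+}$, and those among the $\theta-\varphi_j$ as $b_1\ge\dots\ge b_{n_-}$. Pad the shorter list with zeros to length $n'=\max(n_+,n_-)$. Then $D$ is congruent to
\[
e^{\ii\theta}\begin{pmatrix}I_{n-n'}&\Gamma\\0&D'\end{pmatrix},\qquad\text{where}\quad
D'=\diag(e^{\ii(a_j-b_j)}),\quad \Gamma^*\Gamma=\diag(4\sin a_j\sin b_j).
\]
The new phases $\theta+a_j-b_j$ lie in $[\min\varphi_j,\max\varphi_j]$.
\end{lemma}

\begin{proof}
For $a,b>0$ with $a+b<\pi$, let
\[
X=\frac{1}{\sqrt{\sin(a+b)}}
\begin{pmatrix}\sqrt{\sin b}&e^{\ii a}\sqrt{\sin a}\\ \sqrt{\sin a}&-e^{-\ii b}\sqrt{\sin b}\end{pmatrix}.
\]
The identities $e^{\ii a}\sin b+e^{-\ii b}\sin a=\sin(a+b)$ and
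\[
e^{\ii a}\sin a+e^{-\ii b}\sin b=\frac{e^{2\ii a}-e^{-2\ii b}}{2\ii}=e^{\ii(a-b)}\sin(a+b)
\]
give
\[
X^*\begin{pmatrix}e^{\ii a}&0\\0&e^{-\ii b}\end{pmatrix}X=
\begin{pmatrix}1&2\ii e^{\ii(a-b)}\sqrt{\sin a\sin b}\\0&e^{\ii(a-b)}\end{pmatrix}.
\]
In particular, $X$ is nonsingular. Apply this to the pair $(a_j,b_j)$ in $e^{-\ii\theta}D$ for each $j\le\min(n_+,n_-)$, leave the other entries unchanged, and permute. The last claim holds because $-b_j\le a_j-b_j\le a_j$.
\end{proof}

The second lemma limits the angles that a given set of roots can account for. Its special case $y=0$ is a consequence of the majorization in \cite{HornSteinberg}. The general case is needed for approximate termination.

\begin{lemma}\label{lem:blaschke}
Let $\im G$ be hpd. Let $\zeta_1,\dots,\zeta_s$, with $s\ge1$, be nonzero numbers with arguments $\theta_j>0$, and assume that $\sigma=\sum_j\theta_j<\pi$. Set
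\[
\beta=\prod_{j=1}^s\beta_j,\qquad\beta_j(z)=\frac{1-z/\zeta_j}{1-z/\bar\zeta_j}.
\]
Then, for every vector $x$ and for $y=\beta(G)x$,
\begin{equation}\label{eq:blaschke}
\im\left[(x-y)^*G\,(e^{-\ii\sigma}x-e^{\ii\sigma}y)\right]\le0 .
\end{equation}
In particular, if $x\ne0$ and $\prod_j(G-\zeta_jI)x=0$, then $\arg(x^*Gx)\le\sigma$.
\end{lemma}

\begin{proof}
We have $|\beta|<1$ above the real axis, $|\beta|=1$ on it, and $|\beta|>1$ below it. So the rational function
\[
h(z)=z\,\frac{e^{-\ii\sigma}-e^{\ii\sigma}\beta(z)}{1-\beta(z)}
\]
is real on the real axis, and its finite poles are real. It is bounded at infinity, because $\beta(z)=e^{-2\ii\sigma}+O(1/z)$ and $e^{-2\ii\sigma}\ne1$. On the real axis,
\[
\frac{\beta'(z)}{\beta(z)}=\ii\chi(z),\qquad\chi(z)=\sum_j\frac{2\im\zeta_j}{|z-\zeta_j|^2}>0 .
\]
Hence the zeros of $1-\beta$ are simple, and $0$ is not a pole of $h$. For $z<0$, the argument of $1-z/\zeta_j$ lies in $(-\theta_j,0)$, so $\beta(z)=e^{\ii\psi}$ with $-2\sigma<\psi<0$, and $\beta(z)\ne1$. All poles $\xi_l$ of $h$ are therefore positive and simple, with residues $\gamma_l=2\xi_l\sin\sigma/\chi(\xi_l)>0$. Thus
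\[
h(z)=h_0+\sum_l\frac{\gamma_l}{z-\xi_l},\qquad h_0\in\mathbb R .
\]
Each $(G-\xi_lI)^{-1}$ has a negative definite imaginary part, so $\im h(G)$ is negative semidefinite. Since $h(G)(x-y)=G(e^{-\ii\sigma}x-e^{\ii\sigma}y)$, this proves \eqref{eq:blaschke}. The last claim is the case $y=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:term}]
Assume that $n<(m+1)2^k$. Apply Lemma~\ref{lem:pair} to \eqref{eq:D} with $\theta$ a median of the phases, so that $n'\le\lfloor n/2\rfloor$. Do the same with the trailing diagonal block, and continue. After at most $k$ steps, $A$ is congruent to a block upper triangular matrix. Its diagonal consists of at most $k$ multiples of identity matrices, followed by a block of order at most $\lfloor n/2^k\rfloor\le m$. Its leading principal submatrix of order $n-m$ has the form $X^*AX$ and is annihilated by a polynomial of degree at most $k$. Lemma~\ref{lem:cong} provides $H$ and $Z$.

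For the converse, take $A=\diag(e^{\ii\varphi_j})$ with $\varphi_j=(2k)^{-j}$. Suppose that $B=X^*AX$, of order $n-m$, has minimal polynomial $\prod_{l=1}^d(z-\zeta_l)$ with $d\le k$. The arguments $\theta_l$ of the roots lie in $[\varphi_n,\varphi_1]$, so their sum is less than $\pi$. Number them so that $\theta_1\ge\dots\ge\theta_d$. For $0\le l\le d$, let
\[
\mathcal N_l=\ker\prod_{i>l}(B-\zeta_iI),\qquad c_l=n-\dim\mathcal N_l .
\]
Then $c_0=m$, $c_d=n$, and $c_l\le c_{l-1}+\dim\ker(B-\zeta_lI)$.

Fix $l\in\{1,\dots,d\}$ and set $j=c_{l-1}+1$. We have $j\le n$ because $\mathcal N_{l-1}\ne\{0\}$. By counting dimensions, there is a nonzero $x\in\mathcal N_{l-1}$ with $Xx\in\spann\{e_1,\dots,e_j\}$. Lemma~\ref{lem:blaschke} gives
\[
\varphi_j\le\arg(x^*Bx)\le\theta_l+\dots+\theta_d\le k\theta_l .
\]
Hence $\theta_l>\varphi_i$ for all $i>j$. Every nonzero $w\in\ker(B-\zeta_lI)$ has $\arg(w^*Bw)=\theta_l$, so $Xw\notin\spann\{e_i:i>j\}$. This forces $\dim\ker(B-\zeta_lI)\le j$, and therefore $c_l+1\le2(c_{l-1}+1)$. We conclude that $n+1\le2^d(m+1)\le2^k(m+1)$.
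\end{proof}

\begin{remark}
A complex pd system can be rewritten as a real pd system of order $2n$, to which Theorem~\ref{th:real} applies. There is no conflict with Theorem~\ref{th:term}, because the resulting preconditioner is in general linear over $\mathbb R$ only.
\end{remark}

\section{Convergence independent of the dimension}\label{sec:rate}

Exact termination may take $\log_2n$ iterations. We now show that the number of iterations needed for a fixed tolerance is bounded independently of $n$ and $\rho$.

\begin{theorem}\label{th:rate}
There are absolute constants $c,C>0$ such that the following hold for every $\tau>0$, with $\alpha=\arctan\tau$.
\begin{enumerate}
\item Let $A$ be pd and $\range(Z)=\mathcal Z_\tau\ne\C^n$, so that there is no deflation if $\tau\ge\rho$. There is an hpd $H$ with $\kappa(HM)\le C(1+\tau^2)$ such that
\[
E_k(A,H,Z)\le(4\alpha)^k\,2^{-k(k-1)/2}\qquad\text{for all }k\ge1 .
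\]
\item For all $k\ge1$ and $m\ge0$, there is a complex pd matrix $A$, of some order $n>m$ and with $\rho\le\tau$, such that
\[
E_k(A,H,Z)\ge(c\alpha)^k\,2^{-k^2/2}
\]
for every hpd $H$ and every full rank $Z\in\C^{n\times m}$.
\end{enumerate}
\end{theorem}

Fix $\tau$ and take logarithms in the two bounds. Over all complex pd matrices with $\rho\le\tau$, each with its best hpd preconditioner, the worst-case number of iterations for a tolerance $\varepsilon$ is then
\[
\sqrt{2\log_2(1/\varepsilon)}+O(1)\qquad\text{as }\varepsilon\to0 .
\]

\subsection{Choice of preconditioner and proof of the upper bound}

Pairing at the median halves the number of phases. Pairing at the midpoint halves their spread.

\begin{lemma}\label{lem:mid}
Let $D=\diag(e^{\ii\varphi_j})$ with $\max\varphi_j=\theta+a$, $\min\varphi_j=\theta-a$ and $0\le a<\pi/2$. Then $D$ is congruent to a matrix $B$ such that
\[
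\|B-e^{\ii\theta}I\|\le4a,\qquad\|B^{-1}\|\le e^{8a},\qquad
\min_{p\in\PP_k}\|p(B)\|\le(4a)^k2^{-k(k-1)/2}\quad(k\ge1).
\]
\end{lemma}

\begin{proof}
We use induction on the order of $D$. If $a=0$, which includes order one, take $B=D$. Otherwise, multiply by $e^{-\ii\theta}$ to reduce to $\theta=0$, and apply Lemma~\ref{lem:pair} at this angle. The matrix $D'$ is nonempty and of smaller order than $D$. Both lists in that lemma are nonincreasing with values in $[0,a]$, so for $j<l$,
\[
(a_j-b_j)-(a_l-b_l)=(a_j-a_l)-(b_j-b_l)\in[-a,a].
\]
The extreme phases of $D'$ are thus $\theta'\pm a'$ with $a'\le a/2$. One of its phases is $a_1-b_1=0$, so $|\theta'|\le a'$.

Let $T=X^*D'X$ be given by the induction hypothesis. Then $\|T\|\le1+2a$ and $\|T-I\|\le4a'+|\theta'|\le5a/2$. The matrix $D$ is congruent to
\[
B=\begin{pmatrix}I&\Gamma X\\0&T\end{pmatrix}
=\begin{pmatrix}I&0\\0&T\end{pmatrix}\begin{pmatrix}I&\Gamma X\\0&I\end{pmatrix}.
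\]
Since
\[
\frac{\sin a_j\sin b_j}{\cos(a_j-b_j)}=\frac{\tan a_j\tan b_j}{1+\tan a_j\tan b_j}\le\sin^2a,
\]
we have $\Gamma^*\Gamma\le4\sin^2a\,\re D'$, and so $\|\Gamma X\|^2\le4\sin^2a\,\|T\|$. The inequality $1/\sin^2a\ge1/a^2+1/3$ now gives
\[
\|\Gamma X\|^2\le4a^2\,\frac{1+2a}{1+a^2/3}\le\frac{39}{4}a^2,
\]
where the last step amounts to $13a^2-32a+23\ge0$. Therefore
\[
\|B-I\|^2\le\|\Gamma X\|^2+\|T-I\|^2\le16a^2,\qquad
\|B^{-1}\|\le(1+4a)e^{8a'}\le e^{8a}.
\]
Finally, let $p(z)=(1-z)q(z)$ with $q\in\PP_{k-1}$. The first block column of $I-B$ is zero, so $p(B)=(I-B)\diag(0,q(T))$. With $q$ from the induction hypothesis, or $q=1$ if $k=1$,
\[
\|p(B)\|\le4a\,(2a)^{k-1}2^{-(k-1)(k-2)/2}=(4a)^k2^{-k(k-1)/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}, part 1]
Apply Lemma~\ref{lem:mid} to the entries of \eqref{eq:D} with $|\varphi_j|\le\alpha$, for which $a\le\alpha$. This gives $B=X^*AX$ with $\range(X)=\spann\{z_j:|\lambda_j|\le\tau\}$. Since $P_D$ depends on $Z$ only through its range, we may take the other eigenvectors $z_j$ as the columns of $Z$. Then $X^*AZ=0$. With $F=[X,Z]$ and $H=FF^*$, the bound on $E_k$ follows from Lemma~\ref{lem:cong}.

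The matrix $HM$ is similar to $F^*MF=R\oplus I$, where $R=\re B$ and $\|R\|\le1+4\alpha$. Write $B=R^{1/2}(I+S)R^{1/2}$, with $S$ skew-Hermitian and $\|S\|\le\tau$. Then
\[
\re(B^{-1})=R^{-1/2}(I+S^*S)^{-1}R^{-1/2}\ge(1+\tau^2)^{-1}R^{-1}.
\]
Hence $\|R^{-1}\|\le(1+\tau^2)e^{8\alpha}$ and $\kappa(HM)\le(1+4\alpha)e^{8\alpha}(1+\tau^2)$, with $\alpha<\pi/2$.
\end{proof}

\subsection{Proof of the lower bound}

Since $H$ is arbitrary, nothing is known about the norm of $B$ or about the moduli of the roots of the residual polynomial. We need estimates that involve angles only.

The first is elementary. Let $\zeta\ne0$, and suppose that for all $u\ne0$ the number $u^*Gu$ is nonzero and makes an angle of at least $\delta\in[0,\pi/2]$ with $\zeta$. Then $|1-u^*Gu/\zeta|\ge\sin\delta$ for unit vectors $u$, and so
\begin{equation}\label{eq:far}
\|(I-G/\zeta)u\|\ge\sin\delta\,\|u\|\qquad\text{for all }u .
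\end{equation}
This handles roots with a large argument. The next lemma handles the other roots, which may lie inside the field of values.

\begin{lemma}\label{lem:near}
Let $0<t\le\pi/6$ and $0<\eta<1$. Let $G$ be pd, with $0\le\arg(u^*Gu)\le t$ for all $u\ne0$, and let $x$ be a unit vector with $\arg(x^*Gx)=t$. If $\zeta_1,\dots,\zeta_s$, with $s\ge1$, are nonzero and $\sum_j|\arg\zeta_j|\le(1-\eta)t$, then
\[
\Big\|\prod_{j=1}^s(I-G/\zeta_j)\,x\Big\|\ge\frac{\eta}{40}\left(\frac{\eta t}{3s}\right)^s .
\]
\end{lemma}

\begin{proof}
Let $\delta=\eta t/(2s)$. By \eqref{eq:far}, each root with $\arg\zeta_j\le-\delta$ costs a factor of at most $1/\sin\delta$. Number the other roots $\zeta_1,\dots,\zeta_{s'}$, and set
\[
Q=(\sin\delta)^{-s'}\Big\|\prod_{j\le s'}(I-G/\zeta_j)\,x\Big\| .
\]
Since $\sin\delta\ge0.95\,\delta$ and $\sqrt s\le1.25^s$, it is enough to prove that $Q\ge\eta/(40\sqrt s)$. We may assume that $s'\ge1$ and $Q\le1/2$.

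Multiply $G$ and these roots by $e^{\ii\delta}$, keeping their names. This does not change $Q$. The arguments of the numbers $u^*Gu$ now lie in $[\delta,t']$, where $t'=t+\delta\le\pi/4$, and $x$ attains $t'$. The roots have arguments $\theta_j>0$, with sum $\sigma\le(1-\eta/2)t$. Let $y=\beta(G)x$ as in Lemma~\ref{lem:blaschke}, let $\nu=\min_{j\le s'}|\zeta_j|$, and define two norms by
\[
|u|_R^2=u^*(\re G)u,\qquad|u|_I^2=u^*(\im G)u .
\]
Because $0\le\im G\le\tan t'\,\re G\le\re G$, we have $|w^*Gu|\le\sqrt2\,|w|_R|u|_R$ for all $u,w$.

\emph{An upper bound for $|y|_R$.} Apply \eqref{eq:far} to $(G,\bar\zeta_j)$ and to $(G^{-1},1/\bar\zeta_j)$. This gives
\begin{equation}\label{eq:res}
\|(I-G/\bar\zeta_j)^{-1}\|\le\frac{1}{\sin(\theta_j+\delta)},\qquad
\|G(I-G/\bar\zeta_j)^{-1}\|\le\frac{|\zeta_j|}{\sin(\theta_j+\delta)} .
\end{equation}
Hence $\|y\|\le Q$ and $\|Gy\|\le\nu Q$, so that $|y|_R^2\le\nu Q^2$.

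\emph{A lower bound for $|x|_R$.} Each $\beta_j(G)$ is a contraction, because
\[
\|(I-G/\bar\zeta_j)w\|^2-\|(I-G/\zeta_j)w\|^2=\frac{4\sin\theta_j}{|\zeta_j|}\,|w|_I^2\ge0 .
\]
Let $u=G^{-1}(x-y)$. By telescoping,
\[
u=\sum_{j\le s'}\left(\frac1{\zeta_j}-\frac1{\bar\zeta_j}\right)(I-G/\bar\zeta_j)^{-1}\beta_{j-1}(G)\cdots\beta_1(G)\,x .
\]
By \eqref{eq:res}, each term has norm at most $2/\nu$. Thus $|u|_R^2\le\|u\|\,\|x-y\|\le3s/\nu$. On the other hand,
\[
\tfrac12\le|x^*(x-y)|=|x^*Gu|\le\sqrt2\,|x|_R|u|_R .
\]
It follows that $|x|_R^2\ge\nu/(24s)$.

\emph{Comparison of the two.} Since $e^{-\ii\sigma}x-e^{\ii\sigma}y=\cos\sigma\,(x-y)-\ii\sin\sigma\,(x+y)$, inequality \eqref{eq:blaschke} gives
\[
|x-y|_I^2\le\tan\sigma\,\re\left[(x-y)^*G(x+y)\right]\le\tan\sigma\left(|x|_R^2+2|x|_I|y|_I\right).
\]
Let $\epsilon=|y|_R/|x|_R$. We have $|x|_I^2=\tan t'\,|x|_R^2$ and $|y|_I\le\epsilon|x|_I$. By convexity, $\tan\sigma\le(1-\eta/2)\tan t'$. If $\epsilon\le1$, division by $|x|_I^2$ therefore yields
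\[
(1-\epsilon)^2\le(1-\eta/2)(1+2\epsilon).
\]
So $\epsilon\ge\eta/8$ in all cases. The two previous steps give $\epsilon^2\le24sQ^2$, and hence $Q\ge\eta/(40\sqrt s)$.
\end{proof}

It remains to find an angle $t$ that separates the two kinds of roots. For $k\ge1$ and $L>0$, set
\begin{equation}\label{eq:grid}
\eta=\frac1{6k},\qquad J=19k^2,\qquad t_l=L(1-\eta)^l\quad(1\le l\le J).
\end{equation}

\begin{lemma}\label{lem:gap}
There is an absolute constant $c_1>0$ with the following property. For all $0\le v_1\le\dots\le v_k\le v_{k+1}=L$, there are $s\in\{0,\dots,k\}$ and $t\in\{t_1,\dots,t_J\}$ such that $v_1+\dots+v_s\le(1-\eta)t$, $t\le(1-\eta)v_{s+1}$, and
\[
\Phi:=\left(\frac{\eta t}{3k}\right)^s\prod_{j=s+1}^k(v_j-t)\ge(c_1L)^k\,2^{-k^2/2}.
\]
\end{lemma}

\begin{proof}
Let $\Sigma_j=v_1+\dots+v_j$, with $\Sigma_0=0$. Let $s$ be the largest index in $\{0,\dots,k\}$ with $\Sigma_s\le(1-3\eta)v_{s+1}$. By maximality,
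\begin{equation}\label{eq:double}
\Sigma_{j+1}\le(2+1/k)\Sigma_j\qquad(s<j\le k).
\end{equation}
Since $(1+1/(2k))^k<2$ and $\Sigma_{k+1}\ge L$, it follows that $v_{s+1}\ge\Sigma_{s+1}/2\ge L2^{-k-2}$. Also $(1-\eta)^{J-1}\le e^{-3k}\le2^{-k-2}$, so $t_J\le(1-\eta)v_{s+1}$. Let $t$ be the largest $t_l$ not exceeding $(1-\eta)v_{s+1}$. Then $t\ge(1-\eta)^2v_{s+1}$, which implies $(1-\eta)t\ge\Sigma_s$ and $t\ge\Sigma_{s+1}/3$.

To estimate $\Phi$, let $S_j=\Sigma_{\max(j,s+1)}$ for $0\le j\le k+1$, and let $w_j=S_{j-1}/S_j$ for $j\ge1$. Define
\[
g_j=\frac{\eta t}{3kS_j}\quad(1\le j\le s),\qquad g_j=\frac{v_j-t}{S_j}\quad(s<j\le k).
\]
Then
\begin{equation}\label{eq:Phi}
\Phi=\prod_{j=1}^kg_jS_j=S_{k+1}^k\,w_{k+1}^k\prod_{j=1}^kg_jw_j^{j-1}.
\end{equation}
By \eqref{eq:double}, $w_j^{j-1}\ge2^{-j}$ for all $j\le k+1$. Moreover, $g_j\ge1/(54k^2)$ for all $j\le k$. For $j\le s$ this follows from $t\ge\Sigma_{s+1}/3$, and for $j>s$ from $v_j-t\ge\eta v_j\ge\eta\Sigma_j/k$.

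Call $j\le k$ exceptional if $s<j\le s+7$ or $(3/2)^j<54k^2$. Suppose that $j$ is not exceptional.
\begin{itemize}
\item If $w_j\ge3/4$, then $g_jw_j^{j-1}\ge(3/4)^j/(54k^2)\ge2^{-j}$.
\item If $w_j<3/4$, then $j>s+1$, and hence $j\ge s+8$. So $v_j>\Sigma_j/4$ and $t\le\Sigma_j/8$, which gives $g_jw_j^{j-1}\ge2^{-j}/8$.
\end{itemize}
There are at most $7+\log_{3/2}(54k^2)$ exceptional indices. From \eqref{eq:Phi},
\[
\Phi\ge L^k\,2^{-k-1}\,8^{-k}\,2^{-k(k+1)/2}\,(54k^2)^{-7-\log_{3/2}(54k^2)} .
\]
The logarithm of the last factor is $O(\log^2(2k))$, hence $O(k)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}, part 2]
Use \eqref{eq:grid} with $L=\alpha/3<\pi/6$. Choose integers
\[
n_l>m+k(n_1+\dots+n_{l-1})+(k+1)^2J\qquad(1\le l\le J),
\]
and let $A=\bigoplus_{l=1}^Je^{\ii t_l}I_{n_l}$. This matrix is pd, with $\rho=\tan t_1\le\tau$. Given $H$ and $Z$, let $B=X^*AX$ be as in Lemma~\ref{lem:cong}.

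We first construct the initial residual. Let $\mathcal F_l$ be the space of vectors $x$ for which the first $l-1$ blocks of $Xx$ vanish. Its codimension is at most $n_1+\dots+n_{l-1}$, and its nonzero vectors satisfy $0\le\arg(x^*Bx)\le t_l$. Choose unit vectors $x_1,\dots,x_J$, one after the other, such that
\begin{enumerate}
\item[(a)] $Xx_l$ is supported in the $l$-th block;
\item[(b)] $B^jx_l\in\mathcal F_l$ for $1\le j\le k$;
\item[(c)] $B^jx_l\perp B^{j'}x_{l'}$ for $0\le j,j'\le k$ and $l'<l$.
\end{enumerate}
This is possible. Condition (a) defines a subspace of dimension at least $n_l-m$, while (b) and (c) impose fewer than $n_l-m$ homogeneous linear equations.

Let $G_l$ be the orthogonal compression of $B$ to $\mathcal F_l$. By (a), $x_l\in\mathcal F_l$ and $\arg(x_l^*G_lx_l)=t_l$. By (b), $p(B)x_l=p(G_l)x_l$ for all $p\in\PP_k$. By (c), the vector $r=x_1+\dots+x_J$ satisfies
\begin{equation}\label{eq:sum}
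\|r\|^2=J,\qquad\|p(B)r\|^2=\sum_{l=1}^J\|p(G_l)x_l\|^2\qquad(p\in\PP_k).
\end{equation}

Now take any $p\in\PP_k$. Write $p(z)=\prod_{j=1}^d(1-z/\zeta_j)$, with $d\le k$ and with $|\arg\zeta_j|$ nondecreasing. Set $v_j=\min(|\arg\zeta_j|,L)$ for $j\le d$, and $v_j=L$ for $j>d$. Let $s$ and $t=t_l$ be given by Lemma~\ref{lem:gap}.

For $j\le s$ we have $v_j<L$, so $j\le d$ and $v_j=|\arg\zeta_j|$. If $s\ge1$, Lemma~\ref{lem:near} applies to $G_l$, $x_l$ and these roots. For $s<j\le d$, inequality \eqref{eq:far} applies to $G_l$ and $\zeta_j$ with $\delta=v_j-t$, and $\sin\delta\ge\delta/2$. For $j>d$, we use $1\ge(v_j-t)/2$. Altogether, $\|p(G_l)x_l\|\ge(\eta/40)\,2^{-k}\Phi$. With \eqref{eq:sum},
\[
\frac{\|p(B)r\|}{\|r\|}\ge\frac{1}{240\sqrt{19}\,k^2}\left(\frac{c_1\alpha}{6}\right)^k2^{-k^2/2}\ge(c\alpha)^k\,2^{-k^2/2}
\]
for an absolute constant $c>0$. The vector $r$ does not depend on $p$, so this is a lower bound for $E_k(A,H,Z)$.
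\end{proof}

\section{Illustration of the bounds}

We evaluate the bounds on data reported in \cite{SS1}. No new GMRES runs are involved.

For the convection-diffusion-reaction problem of \cite{SS1} with the strongest convection and the finest mesh, $\rho\approx64.6$. With $H=M^{-1}$ and a tolerance of $10^{-10}$, the reported iteration counts are $341$ without deflation and $94$ with $1000$ deflation vectors. For $\rho=64.6$, Theorem~\ref{th:real} guarantees the following counts for exact termination, without deflation.
\begin{center}
\begin{tabular}{l|ccccc}
bound on $\kappa(HM)$ & $2$ & $4$ & $16$ & $100$ & $1.7\times10^4$\\
\hline
iterations & $142$ & $38$ & $12$ & $6$ & $2$
\end{tabular}
\end{center}
From left to right, the bound \eqref{eq:SS} deteriorates while the guaranteed iteration count improves.

For complex matrices, we have $4\alpha<2\pi$ and $(2\pi)^{12}\,2^{-66}<10^{-10}$. By Theorem~\ref{th:rate}, every pd matrix of every order has an hpd preconditioner for which twelve iterations, without deflation, reduce the $H$-norm of any initial residual by a factor of $10^{10}$.

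\section{Conclusions}

No hpd preconditioner changes the eigenvalues of the pencil $(N,M)$, and yet large eigenvalues do not prevent fast convergence. With the best preconditioner and no deflation, a real pd system is solved in two iterations. A complex one needs $\lfloor\log_2n\rfloor+1$ iterations in the worst case, and the optimal dimension-free relative residual is $2^{-k^2/2+O(k)}$. The gain comes from making the preconditioned matrix nonnormal in a controlled way, which a one-step estimate cannot detect.

Two matters are left open. Our lower bounds with deflation assume $Y=HAZ$ and do not cover oblique projections. We also do not know how much of the gain can be kept by preconditioners that are cheap to build, beyond the cases in Theorem~\ref{th:lowrank} and Remark~\ref{rem:stokes}.

\begin{thebibliography}{99}

\bibitem{BallantineJohnson} C.~S. Ballantine and C.~R. Johnson. Accretive matrix products. \emph{Linear Multilinear Algebra}, 3:169--185, 1975.

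\bibitem{CKZ} M.-D. Choi, D.~W. Kribs, and K.~\.Zyczkowski. Higher-rank numerical ranges and compression problems. \emph{Linear Algebra Appl.}, 418:828--839, 2006.

\bibitem{ConcusGolub} P.~Concus and G.~H. Golub. A generalized conjugate gradient method for nonsymmetric systems of linear equations. In \emph{Computing Methods in Applied Sciences and Engineering}, pages 56--65. Springer, 1976.

\bibitem{FKLR} F.~Francesconi, J.~Kar\'atson, B.~Lados, and J.~Rowlett. Geometry-dependent convergence bounds for Krylov methods via Laplace eigenvalues. arXiv:2610.14946, 2026.

\bibitem{FurtadoJohnson} S.~Furtado and C.~R. Johnson. Spectral variation under congruence. \emph{Linear Multilinear Algebra}, 49:243--259, 2001.

\bibitem{GMPS} P.~E. Gill, W.~Murray, D.~B. Poncele\'on, and M.~A. Saunders. Preconditioners for indefinite systems arising in optimization. \emph{SIAM J. Matrix Anal. Appl.}, 13:292--311, 1992.

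\bibitem{HornSteinberg} A.~Horn and R.~Steinberg. Eigenvalues of the unitary part of a matrix. \emph{Pacific J. Math.}, 9:541--550, 1959.

\bibitem{HornJohnson} R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}. Cambridge University Press, 1985.

\bibitem{MGW} M.~F. Murphy, G.~H. Golub, and A.~J. Wathen. A note on preconditioning for indefinite linear systems. \emph{SIAM J. Sci. Comput.}, 21:1969--1972, 2000.

\bibitem{SaadSchultz} Y.~Saad and M.~H. Schultz. GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems. \emph{SIAM J. Sci. Stat. Comput.}, 7:856--869, 1986.

\bibitem{Spillane} N.~Spillane. Hermitian preconditioning for a class of non-Hermitian linear systems. arXiv:2304.03546, 2023.

\bibitem{SS1} N.~Spillane and D.~B. Szyld. New convergence analysis of GMRES with weighted norms, preconditioning and deflation, leading to a new deflation space. arXiv:2312.13625, 2023.

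\bibitem{SS2} N.~Spillane and D.~B. Szyld. Improved polynomial bounds and acceleration of GMRES by solving a min-max problem on rectangles, and by deflating. arXiv:2504.05723, 2025.

\bibitem{WCKQ} D.~Wang, W.~Chen, S.~Z. Khong, and L.~Qiu. On the phases of a complex matrix. \emph{Linear Algebra Appl.}, 593:152--179, 2020.

\bibitem{Widlund} O.~Widlund. A Lanczos method for a class of nonsymmetric systems of linear equations. \emph{SIAM J. Numer. Anal.}, 15:801--812, 1978.

\end{thebibliography}

\end{document}
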